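# Large Stepsize Gradient Descent for Two-Layer Networks: Overfitting Begins at Stepsize $\sqrt n$

Claude

*Autonomous unpublished manuscript*

## Abstract

Large stepsizes accelerate gradient descent (GD) under the logistic loss. On linearly separable data, the optimization guarantees for linear predictors carry over to two-layer leaky networks of any width. We show that guarantees on the test error do not. Let $n$ be the sample size and $\eta$ the stepsize in the mean-field normalization. We prove that networks of every width generalize when $\eta\ll\sqrt n$, and that networks of constant width generalize when $\eta\ll n$. Our main result is that the threshold $\sqrt n$ is tight up to logarithmic factors. We construct a distribution with polylogarithmic dimension and inverse margin on which, for every stepsize above the threshold, a wide network with standard Gaussian initialization fits the sample in $O(\log n)$ steps. Its test error then stays above $1/\mathrm{polylog}(n)$ for an exponentially long time. The result covers leaky softplus, GELU, and SiLU activations.

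## 1 Introduction

Classical analyses of gradient descent (GD) keep the stepsize small enough that the empirical risk never increases. Under the logistic loss, this restriction is costly. Wu et al. (2024) proved that a large constant stepsize accelerates logistic regression on separable data. Cai et al. (2024) extended this to two-layer networks with leaky activations. They also proved that the normalized margin nearly increases once the risk stops oscillating, and they reported an experiment in which a larger stepsize gives a better test accuracy.

Their bounds allow every stepsize and do not depend on the width, but they concern only the training set. It is natural to hope that margin improvement yields a guarantee on fresh data, and that wide networks again behave like linear predictors. We determine the range of stepsizes for which a width-free guarantee is possible.

**Setup.** The sample $(\mathbf x_i,y_i)_{i=1}^n$ is drawn i.i.d. from a distribution $\mathcal D$ on $\mathbb R^d\times\{\pm1\}$. The network and its empirical risk are
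$$
f(\mathbf w;\mathbf x):=\frac1m\sum_{j=1}^m a_j\phi(\mathbf w^{(j)}\cdot\mathbf x),\qquad 
L(\mathbf w):=\frac1n\sum_{i=1}^n\ell\big(y_if(\mathbf w;\mathbf x_i)\big),\qquad \ell(q):=\log(1+e^{-q}),
$$
with fixed signs $a_j\in\{\pm1\}$. As in Cai et al. (2024), the iteration is
$$
\mathbf w_{t+1}:=\mathbf w_t-m\eta\,\nabla L(\mathbf w_t),\tag{GD}
$$
and we call $\eta$ the stepsize. The test error, the population risk, and the normalized margin are
$$
\mathrm{err}(\mathbf w):=\Pr_{\mathcal D}\big(yf(\mathbf w;\mathbf x)\le0\big),\qquad 
L_{\mathcal D}(\mathbf w):=\mathbb E_{\mathcal D}\,\ell\big(yf(\mathbf w;\mathbf x)\big),\qquad
\bar\gamma(\mathbf w):=\frac{\min_i y_if(\mathbf w;\mathbf x_i)}{\|\mathbf w\|/\sqrt m}.
$$

**Contributions.** In this summary, the inverse margin of $\mathcal D$ and the initial neuron norms are polylogarithmic in $n$, and logarithmic factors are suppressed.

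1. Once the empirical risk is small, the test error is at most $\min\{\eta/\sqrt n,\ m\eta/n\}$ (Theorem 2.1).
2. For every $\eta\gtrsim\sqrt n$, a wide, randomly initialized network can overfit (Theorem 3.2). This is our main result. The critical stepsize for wide networks is therefore $n^{1/2}$, polynomially smaller than for narrow networks and linear predictors (Corollary 4.1).
3. The overfitting takes place inside the stable phase, where the margin improvement theorem applies. With the accelerating stepsize of Cai et al. (2024), the population risk can grow linearly with the step budget (Corollary 4.2).

## 2 Generalization Below the Threshold

We use the following conditions throughout.

**Assumption 1 (Linear separability).** There are $\gamma>0$ and a unit vector $\mathbf w_*$ such that $\|\mathbf x\|\le1$ and $y\,\mathbf x\cdot\mathbf w_*\ge\gamma$ almost surely.

**Assumption 2 (Activation function conditions).** There are $\alpha,\tilde\beta,\kappa>0$ such that $\alpha\le\phi'\le1$, $\phi'$ is $\tilde\beta$-Lipschitz, and $|\phi(z)-z\phi'(z)|\le\kappa$ for all $z$.

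Linear predictors are the case $m=1$, $\phi(z)=z$. The next theorem is proved in Appendix A.

**Theorem 2.1 (Test error for any stepsize).** *Suppose Assumptions 1 and 2 hold. Fix $\eta>0$, $t\ge1$, and $\mathbf w_0$ with $\|\mathbf w_0\|\le R\sqrt m$. Let*
$$
B:=\frac{12\big(\eta+\kappa+R+\log(e+\eta t)\big)}{\alpha^2\gamma^2}.
$$
*Then, for an absolute constant $C$ and in every dimension,*
$$
\mathbb E\,\mathrm{err}(\mathbf w_t)\le 8\,\mathbb E L(\mathbf w_t)+C\min\bigg\{\frac{B}{\sqrt n},\ \frac{mB\log^{3/2}(2n)}{n}\bigg\}.
$$

The first term in the minimum follows from a standard norm argument. The second uses more information: each neuron's displacement lies in a scaled convex hull of the signed examples, and vector balancing gives small covers of such hulls.

For narrow networks, the norm argument thus underestimates the safe stepsize by a factor of about $\sqrt n$. The next section shows that for wide networks it loses only logarithms.

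## 3 Overfitting Above the Threshold

Our lower bound applies to smooth versions of the leaky ReLU.

**Assumption 3 (Smoothed kink).** We have $\phi(z)=\mu z+\delta\psi(z)$ with $\delta>0$. The function $\psi$ is even and $C^2$, with $\psi''(0)>0$, $\psi'(+\infty)=1$, and $\psi''(z)=O(e^{-|z|/2})$.

**Example 3.1 (Leaky activation functions).** Cai et al. (2024) consider $\phi(z)=cz+\frac{1-c}{4}\phi_0(z)$, where $\frac12\le c<1$ and $\phi_0$ is softplus, GELU, or SiLU. These satisfy Assumptions 2 and 3 with $\delta=(1-c)/8$ and $\mu=c+\delta$. The function $\psi(z)$ is $2\log(2\cosh(z/2))$, $z\,\mathrm{erf}(z/\sqrt2)$, and $z\tanh(z/2)$, respectively.

**Theorem 3.2 (Overfitting at stepsize $\sqrt n$).** *Suppose Assumptions 2 and 3 hold. There is a constant $C=C(\phi)$ such that the following holds for all sufficiently large $n$, with $\Lambda:=(\log n)^C$. There is a distribution $\mathcal D_n$ in dimension $O(\log^2n)$ that satisfies Assumption 1 with $\gamma=1/\Lambda$ and has the property below.*

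*Take any even width $m\ge n^2$, signs with $\sum_ja_j=0$, and independent $\mathbf w_0^{(j)}\sim\mathcal N(0,\mathbf I)$. Take any stepsize*
$$
\eta\ge\Lambda^2\sqrt n,\qquad\text{and let}\quad M:=\frac{\eta}{\Lambda\sqrt n}.
$$
*With probability at least $1-1/n$, for all $C\log n\le t\le e^{M/2}$:*

- ***Fast optimization.*** $L(\mathbf w_t)\le e^{-M}$.
- ***Overfitting.*** $\mathrm{err}(\mathbf w_t)\ge1/\Lambda$ *and* $L_{\mathcal D_n}(\mathbf w_t)\ge M/\Lambda\ge1$.
- ***Small margin.*** $\bar\gamma(\mathbf w_t)\le\Lambda/\sqrt n$.

The proof is in Appendix B. The distribution does not depend on the stepsize, the width, or the realized initialization. It is also easy to learn: the labels are noiseless, and by the VC bound every consistent linear classifier has test error $\mathrm{polylog}(n)/n$ with high probability.

**Mechanism.** The distribution is a mixture of families of examples. They are misclassified in a prescribed order, so GD carries out a short computation. One rare family consists of *memory* examples, each with a random address $\xi\in\{\pm1\}^{O(\log n)}$.

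1. Each neuron extracts $O(\log n)$ random bits from its initialization.
2. Over $O(\log n)$ oscillating steps, the neuron sweeps its kink across the addresses. The resulting gates add up to a square wave. One weight thereby records a Fourier coefficient of the labeled memory examples.
3. This coefficient has size about $n^{-1/2}$ relative to the other weights. When $\eta\gtrsim\sqrt n$, the kink is sharp enough to amplify it.
4. Averaging over neurons inverts the Fourier transform. This produces a small positive margin at exactly the sampled memory examples.

Sampling noise is amplified along with the signal, and it would overwhelm these margins. We arrange for it to cancel between the neurons with $a_j=1$ and those with $a_j=-1$.

**Limitations.** The margin and the test error in Theorem 3.2 are inverse polylogarithmic rather than constant. The distribution is engineered and depends on $n$, so the theorem limits worst-case guarantees and makes no prediction about typical data. We make no claim about times after $e^{M/2}$. Finally, Theorem 2.1 shows that overfitting at the threshold needs width at least about $\sqrt n$, while our construction uses width $n^2$.

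## 4 The Critical Stepsize and the Cost of Fast Optimization

Combining the two theorems identifies the critical exponent. Both corollaries below are proved in Appendix C.

**Corollary 4.1 (Critical stepsize).** *Suppose Assumptions 1–3 hold. Let $\eta=n^c$ for a fixed $c\in(0,1)$, let $t=n^2$, and let $R$ and $1/\gamma$ be at most polylogarithmic in $n$.*

- *If $c<1/2$, then $\mathbb E\,\mathrm{err}(\mathbf w_t)\le n^{c-1/2+o(1)}$ for every width.*
- *If $m=n^{o(1)}$, then $\mathbb E\,\mathrm{err}(\mathbf w_t)\le n^{c-1+o(1)}$.*
- *If $c>1/2$, then $\mathbb E\,\mathrm{err}(\mathbf w_t)\ge n^{-o(1)}$ in the setting of Theorem 3.2.*

For example, train on $\mathcal D_n$ with $\eta=n^{3/4}$ from Gaussian initialization. A network of width two has test error at most $n^{-1/4+o(1)}$. Increasing only the width raises the error to $n^{-o(1)}$.

**Fast optimization.** Cai et al. (2024) prove the following for constants $c_\phi,C_\phi>0$. Given a budget of $t\ge C_\phi(n+R)/\gamma^2$ steps, the stepsize $\eta=c_\phi\gamma^2t$ achieves $L(\mathbf w_t)=O(1/(\gamma^4t^2))$. This guarantee has no population counterpart.

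**Corollary 4.2 (Acceleration can overfit).** *In the setting of Theorem 3.2, take any budget $t\ge C_\phi n/\gamma^2$ and set $\eta=c_\phi\gamma^2t$. With probability at least $1-1/n$,*
$$
\mathrm{err}(\mathbf w_t)\ge\frac1\Lambda,\qquad L_{\mathcal D_n}(\mathbf w_t)\ge\frac{c_\phi\,t}{\Lambda^4\sqrt n}.
$$

## 5 Related Works

**Large stepsize and separable data.** The length of the oscillatory phase for logistic regression has been refined by Crawshaw and Liu (2026), Gong and Li (2026), and Wen et al. (2026). Emmanouilidis et al. (2026) study the convergence of large stepsize SGD, including for two-layer networks. Our question is instead the test error of full-batch GD.

**Generalization on separable data.** Shamir (2021) showed that gradient methods with standard stepsizes do not overfit with linear predictors. Brutzkus et al. (2018) obtained width-free guarantees for SGD on leaky networks under the hinge loss. Wu et al. (2024) gave population guarantees for online SGD with a large stepsize. To our knowledge, the threshold $\sqrt n$ and the separation between widths are new.

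**Lower bounds for GD.** Amir et al. (2021) showed that GD can overfit in stochastic convex optimization. Schliserman et al. (2025) and Livni (2024) make the iterate store the sample and decode it later, an idea that we borrow. Abbe and Sandon (2020) make SGD emulate computations. These works design the loss or the architecture. Here the loss, the architecture, and the initialization are standard, and only the distribution is designed.

Our kernel identity is in the spirit of random Fourier features (Rahimi and Recht, 2007). That symmetric data can make a leaky network act linearly was used by Lyu et al. (2021).

**Comparison with Cai et al. (2024, 2025).** The margin improvement theorem of Cai et al. (2024) applies once
$$
L(\mathbf w_t)\le\min\big\{1/(2ne^{\kappa+2}),\ 1/(\eta(4+2\tilde\beta))\big\}.
$$
This condition holds throughout the time window of Theorem 3.2. Cai et al. (2025) describe the limiting direction of GD for more general non-homogeneous networks. Our result is consistent with both. It shows that the margin can remain too small to ensure generalization for an exponentially long part of the stable phase.

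## 6 Conclusion

On linearly separable data, large stepsize GD generalizes at every width up to stepsize about $\sqrt n$, and this range cannot be extended. Narrow networks tolerate stepsizes up to about $n$. The analogy between two-layer networks and linear predictors therefore holds for the known optimization guarantees but fails for generalization. It remains open to obtain constant test error at the threshold, and to find the critical stepsize at intermediate widths.

## A Upper Bound Analysis

**Notation.** We write $\langle F_j\rangle:=\frac1m\sum_jF_j$ for an average over neurons. Let $g_i(t):=1/(1+e^{y_if(\mathbf w_t;\mathbf x_i)})$ and $G_t:=\frac1n\sum_ig_i(t)$. With $\mathbf u_j(t):=a_j\mathbf w_t^{(j)}$, (GD) reads
$$
\mathbf u_j(t+1)=\mathbf u_j(t)+\frac\eta n\sum_ig_i(t)\,\phi'(\mathbf w_t^{(j)}\cdot\mathbf x_i)\,y_i\mathbf x_i.\tag{1}
$$

The first lemma is a version of the gradient potential bound of Wu et al. (2024) and Cai et al. (2024).

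**Lemma A.1 (Gradient potential).** *We have $A:=\eta\sum_{s<t}G_s\le B$. Hence, for every $j$,*
$$
\mathbf u_j(t)-\mathbf u_j(0)\in B\cdot\mathrm{conv}\{0,y_1\mathbf x_1,\dots,y_n\mathbf x_n\}.
$$

*Proof.* Let $r_s^2:=\langle\|\mathbf u_j(s)\|^2\rangle$ and $\vartheta:=\log(e+\eta t)$. For every $q$ we have $(q-\vartheta)/(1+e^q)\le e^{-\vartheta}$. By (1) and $|\phi(z)-z\phi'(z)|\le\kappa$,
$$
r_{s+1}^2-r_s^2\le\frac{2\eta}n\sum_ig_i(s)\big(y_if(\mathbf w_s;\mathbf x_i)+\kappa\big)+\eta^2G_s^2\le(2\vartheta+2\kappa+\eta)\,\eta G_s+2\eta e^{-\vartheta}.
$$
Thus $r_t^2\le R^2+2+(2\vartheta+2\kappa+\eta)A$. Pairing (1) with $\mathbf w_*$ gives $r_t\ge\alpha\gamma A-R$. So either $\alpha\gamma A\le2R$, or
$$
(\alpha\gamma A)^2/4\le R^2+2+(2\vartheta+2\kappa+\eta)A.
$$
Both cases give $A\le B$. The last claim follows from (1) and $0<\phi'\le1$. ∎

We use the following theorem of Banaszczyk (1998). If a convex body $\mathcal K$ has standard Gaussian measure at least $1/2$, then any finite list of vectors of norm at most one has a signed sum in $5\mathcal K$. The halving argument below is standard (see Karnin and Liberty, 2019; Reis and Rothvoss, 2022).

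**Lemma A.2 (Sparsification).** *Let $\|\mathbf z_1\|,\dots,\|\mathbf z_{2n}\|\le1$, let $Z:=\{0,\mathbf z_1,\dots,\mathbf z_{2n}\}$, and let $K$ be a power of two. For every $\mathbf v\in\mathrm{conv}\,Z$, some average $\mathbf v'$ of $K$ elements of $Z$, with repetition, satisfies*
$$
\max_i|\mathbf z_i\cdot(\mathbf v-\mathbf v')|\le5\sqrt{2\log(8n)}/K.
$$

*Proof.* There are finitely many candidates $\mathbf v'$. By density, we may therefore assume that $\mathbf v$ is an average of $2^r\ge K$ elements of $Z$.

In the span of $Z$, the body $\mathcal K:=\{\mathbf u:\max_i|\mathbf z_i\cdot\mathbf u|\le\sqrt{2\log(8n)}\}$ has Gaussian measure at least $1/2$. Given $2K'$ elements, choose signs whose sum lies in $5\mathcal K$. Keep the smaller sign class and pad it with zeros to length $K'$. The average changes by an element of $5\mathcal K/(2K')$. Repeat until $K'=K$ and sum the errors. ∎

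### A.1 Proof of Theorem 2.1

Since $\ell(1)>1/4$, at most $4nL(\mathbf w_t)$ training examples have $y_if(\mathbf w_t;\mathbf x_i)\le1$.

**The first bound.** By Lemma A.1, each neuron lies within distance $B$ of its initial value. Contraction, applied to each neuron, bounds the Rademacher complexity of these networks by $B/\sqrt n$. Symmetrization with the ramp loss gives $\mathbb E\,\mathrm{err}(\mathbf w_t)\le4\mathbb EL(\mathbf w_t)+2B/\sqrt n$.

**The second bound.** Draw $n$ independent pairs of examples. In each pair, a fair coin selects the training example, and the other is a test example. Condition on the pairs.

Let $K$ be the least power of two that is at least $10B\sqrt{2\log(8n)}$. Lemmas A.1 and A.2 give a set $\mathcal F$ of at most $(2n+1)^{mK}$ networks, independent of the coins, one of which is within $1/2$ of $f(\mathbf w_t;\cdot)$ on all $2n$ examples.

For $f'\in\mathcal F$, let $n_{\rm tr}(f')$ and $n_{\rm te}(f')$ count the training and test examples with $yf'(\mathbf x)\le1/2$. The number of test mistakes of $\mathbf w_t$ is at most
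$$
8nL(\mathbf w_t)+\max_{f'\in\mathcal F}\big(n_{\rm te}(f')-2n_{\rm tr}(f')\big).
$$
For fixed $f'$, each pair contributes to $\mathbb E\exp((n_{\rm te}-2n_{\rm tr})/3)$ a factor $1$, $e^{-1/3}$, or $(e^{1/3}+e^{-2/3})/2$. All three are at most one. The expected maximum is therefore at most $3\log|\mathcal F|\le3mK\log(2n+1)$. ∎

## B Lower Bound Analysis

Sections B.1 and B.2 define the distribution. Section B.3 collects the concentration bounds. Section B.4 tracks GD, Section B.5 computes the final margins, and Section B.6 proves Theorem 3.2.

**Notation.** Let $k:=2\lceil2\log_2n\rceil$, and let $N=2^J$ be the least power of two greater than $k$. Set
$$
D:=k+J+1,\quad T:=N+3,\quad Q:=(\log n)^{C_0},\quad\varepsilon:=n^{-1/2},\quad\omega_i:=Q^i\varepsilon\ \ (i=1,2,3),\quad\nu:=Q^7.
$$
The symbol $\tilde O$ hides constants depending on $\phi$ and powers of $\log n$ **whose exponents do not depend on $C_0$**. We fix $C_0\ge2$ last, so that each of these hidden factors is $o(Q)$. We then take $n$ large.

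Examples have the form $\mathbf x=\sigma y\mathbf z$. The scale $\sigma$ and a probability $p$ are defined in Section B.2. Put
$$
\rho:=\mu/\delta,\qquad\lambda:=\eta\sigma^2\delta p,\qquad\mathbf v_j(t):=\sigma a_j\mathbf w_t^{(j)}/\lambda .
$$
We assume $\lambda\ge\sqrt n$, which is verified in Section B.6. Since $\psi'$ is odd and $\psi(z)=|z|+O(1)$,
$$
\mathbf v_j(t+1)=\mathbf v_j(t)+\frac1{pn}\sum_ig_i(t)\Big(\rho+a_jy_i\psi'\big(\lambda\mathbf v_j(t)\cdot\mathbf z_i\big)\Big)\mathbf z_i,\tag{2}
$$
$$
q_t(\mathbf z,y):=\frac{yf(\mathbf w_t;\mathbf x)}\lambda=\mu\big\langle\mathbf v_j(t)\cdot\mathbf z\big\rangle+y\delta\big\langle a_j|\mathbf v_j(t)\cdot\mathbf z|\big\rangle+O(\varepsilon).\tag{3}
$$
Note that $\mu-\delta=\phi'(-\infty)\ge\alpha$.

Because $\lambda\omega_1\ge\log^2n$, both nonlinearities saturate at scale $\omega_1$:

- If $|u|=\Omega(\omega_1)$, then $\psi'(\lambda u)$ is within $n^{-10}$ of $\operatorname{sgn}u$.
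- If $|q_t(\mathbf z_i,y_i)|=\Omega(\omega_1)$, then $g_i(t)$ is within $n^{-10}$ of $\mathbf 1\{q_t(\mathbf z_i,y_i)<0\}$.

### B.1 A Square Wave

For $\mathbf b\in\{\pm1\}^D$ and an address $\xi\in\{\pm1\}^k$, define
$$
S(\mathbf b,\xi):=\sum_{l=1}^kb_l\xi_l+\sum_{l=1}^J2^{l-1}b_{k+l},\qquad P(u):=\sqrt2\sin(\pi u/4).
$$
Then $S$ is an odd integer with $|S|<2N$, and it does not depend on $b_D$.

List the integers in $[-N/2,N/2]$ as $i_2,\dots,i_{T-1}$, with $i_{T-1}=0$. Define vectors in $\mathbb R^D$ by $\zeta_1=\zeta_T=0$ and
$$
\zeta_t(\xi):=(-1)^{i_t}\big(\xi,\,1,2,\dots,2^{J-1},\,-4i_t\big),\qquad2\le t\le T-1.
$$
In this range $\mathbf b\cdot\zeta_t$ is an odd integer, and $\mathbf b\cdot\zeta_{T-1}=S$.

**Lemma B.1 (Square wave and its kernel).** *We have $\sum_{t=2}^{T-1}\operatorname{sgn}(\mathbf b\cdot\zeta_t(\xi))=P(S(\mathbf b,\xi))$. For uniform $\mathbf b$, we have $\mathbb EP(S(\mathbf b,\xi'))=0$ and*
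$$
\mathbb E\big[\operatorname{sgn}S(\mathbf b,\xi)\,P(S(\mathbf b,\xi'))\big]=\frac2N\Big(\mathbf 1\{\xi=\xi'\}-2^{-k/2}\Big).
$$

*Proof.* The range of $i_t$ is symmetric, so for either value of $b_D$ the sum equals $\sum_{|i|\le N/2}(-1)^i\operatorname{sgn}(S-4i)$. This function of $S$ equals $1$ on $(0,4)$ and jumps by $2(-1)^i$ at $4i$. It therefore agrees with $P$ at the odd integers in $(-2N,2N)$. The mean of $P(S)$ is zero because $P(S)$ is odd in $\mathbf b$.

Write $S(\mathbf b,\xi)=h+u$ and $S(\mathbf b,\xi')=h'+u$, where $h$ and $h'$ are the sums over $l\le k$. They are even and lie in $(-N,N)$. The variable $u$ is independent of them and uniform on the $N$ odd integers in $(-N,N)$.

With $c(x):=\cos(\pi x/4)$, we have $P(x)=c(x-1)-c(x+1)$. Telescoping over $u>-h$ and over $u<-h$, and using $8\mid N$,
$$
\sum_u\operatorname{sgn}(h+u)P(h'+u)=2c(h'-h)-2c(h').
$$
Finally, $\mathbb Ec(h'-h)=\prod_l\cos(\pi(\xi'_l-\xi_l)/4)=\mathbf 1\{\xi=\xi'\}$ and $\mathbb Ec(h')=2^{-k/2}$. ∎

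### B.2 The Distribution

**Coordinates.** We use the following orthonormal vectors. In a double index, $1\le t\le T-1$ and $1\le l\le D$.

- *Large coordinates:* clocks $\mathbf c_1,\dots,\mathbf c_{T+1}$, seeds $\mathbf s_{t,l}$, and one further vector $\mathbf s_*$.
- *Small coordinates:* registers $\mathbf r_{t,l}$, switches $\mathbf o_1,\dots,\mathbf o_T,\mathbf o_{\rm mem}$, a constant $\mathbf e_0$, and an accumulator $\mathbf e_1$.

The dimension is $d=O(\log^2n)$. Define
$$
\boldsymbol\beta:=\sum_{t=1}^{T+1}(T+4-t)\mathbf c_t,\qquad\mathbf d_0:=\boldsymbol\beta-3\mathbf c_1+\mathbf c_{T+1},\qquad\mathbf d_t:=\mathbf c_t-\mathbf c_{t+1}\quad(1\le t\le T).
$$

**Families.** Let $\chi\in\{\pm1\}$, $U\in[-1,1]$, and $\xi\in\{\pm1\}^k$ be independent and uniform. The vectors $\boldsymbol\tau_t$ are defined below.

| Family | Vector $\mathbf z$ | Scheduled steps and labels |
|---|---|---|
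| Seed$_l$ | $\nu(\chi\sum_t\mathbf s_{t,l}+\mathbf s_*)$ | none |
| Clock$_t$, $0\le t\le T$ | $\nu\mathbf d_t+\boldsymbol\tau_t$ | step $t$ if $t\ge1$, both labels |
| Read$_{t,l}$ | $\chi(\mathbf s_{t,l}/\nu+\mathbf r_{t,l})+\mathbf o_t-y\omega_1\mathbf e_0$ | step $t$, label $+1$ |
| Flip$_l$ | $\chi\mathbf r_{T-1,l}+\mathbf o_T+y\omega_2\mathbf e_0$ | step $T$, label $-1$ |
| Gain | $\chi\mathbf e_1+\mathbf o_T+\omega_3\big((U-2y)\mathbf e_0+2\mathbf r_{1,D}\big)$ | step $T$, label $+1$ |
| Memory | $\nu\big(\sum_{t,l}(\zeta_{t+1}(\xi)-\zeta_t(\xi))_l\,\mathbf r_{t,l}+\mathbf e_1+\mathbf o_{\rm mem}\big)$ | steps $2,\dots,T-1$, both labels |

Seed families have only the label $+1$. All other families have both labels. A *class* $F$ is a family together with a label $y_F$.

Each of the two Memory classes has probability $p_F=p/\nu^2$, and every other class has probability $p_F=p$. Normalization determines $p$, and $1/p=\tilde O(1)$. Write $\bar{\mathbf z}_F:=(p_F/p)\,\mathbb E_F\mathbf z$.

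We call a step $t\ge1$ *on schedule* if $g_i(t)$ is within $n^{-10}$ of one for the training examples scheduled at $t$, and within $n^{-10}$ of zero for all others.

**Translations.** The Clock examples will move the common part of all neurons along a prescribed path. Let
$$
\Gamma:=\frac{\delta\nu}{Npn\omega_3}=\frac{\delta Q}{Np}\,\omega_3 .
$$
Then $\tilde O(\omega_3)=o(\Gamma)$ and $\Gamma=o(1)$. For $1\le t\le T+1$, the path is
$$
\bar{\mathbf v}_t:=\mathbf e_0+5\sum_{1\le t'\le T,\ t'\ne t}\mathbf o_{t'}+\theta_t\mathbf o_{\rm mem}-\frac{2\rho}\nu\,\#\{t':\max(t,2)\le t'\le T-1\}\,\mathbf e_1 .
$$
Here $\theta_1=\theta_T=5$, $\theta_t=-1/2$ for $2\le t\le T-1$, and $\theta_{T+1}=-\Gamma/(2\mu)$.

Define $\boldsymbol\tau_1,\dots,\boldsymbol\tau_T$, and then $\boldsymbol\tau_0$, by
$$
\bar{\mathbf v}_{t+1}-\bar{\mathbf v}_t=2\rho\boldsymbol\tau_t+\rho\sum_{F\text{ scheduled at }t}\bar{\mathbf z}_F,\qquad
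\bar{\mathbf v}_1=\rho\sum_{t=0}^T\boldsymbol\tau_t+\frac\rho2\sum_F\bar{\mathbf z}_F.\tag{4}
$$
In both sums, $F$ ranges only over Read, Flip, Gain, and Memory classes. Every $\boldsymbol\tau_t$ is supported on the small coordinates and has norm $\tilde O(1)$. The last term of $\bar{\mathbf v}_t$ ensures that
$$
\boldsymbol\tau_t\cdot\mathbf e_1=0\qquad\text{for }t\ge1.\tag{5}
$$

**Separability.** Set $\sigma:=1/(d\log^2n\cdot\max\|\mathbf z\|)$. Then $\|\mathbf x\|\le1$ and $\nu\le1/\sigma=\tilde O(\nu)$.

The vector $\boldsymbol\beta+\mathbf s_*+\sum_t\mathbf o_t+\mathbf o_{\rm mem}$ has norm $\tilde O(1)$, and its inner product with every $\mathbf z$ is at least one. For Clock examples this uses $\mathbf d_t\cdot\boldsymbol\beta\ge1$ and $\nu\gg\tilde O(1)$. So Assumption 1 holds with inverse margin $\tilde O(\nu)$.

### B.3 Concentration

Abbreviate $\mathbf w^j:=\mathbf w_0^{(j)}$, and define
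$$
Z_{jl}:=\sum_t\mathbf w^j\cdot\mathbf s_{t,l},\qquad b_{jl}:=a_j\operatorname{sgn}Z_{jl},\qquad h_{jl}:=\frac12\,\mathbb E_\chi\Big[\chi\,\psi'\big(\sigma\nu(\chi Z_{jl}+\mathbf w^j\cdot\mathbf s_*)\big)\Big].
$$
For either value of $a_j$, the vector $\mathbf b_j$ is uniform on $\{\pm1\}^D$. It is independent of the coordinates of $\mathbf w^j$ other than the seeds. Also, $h_{jl}$ is bounded and symmetric, and its law does not depend on $a_j$.

Call neuron $j$ *tame* if $\|\mathbf w^j\|_\infty\le\log n$. For a tame neuron, the arguments of $\psi'$ above are at most $1/\log n$ in absolute value. Since $\psi''(0)>0$,
$$
\operatorname{sgn}h_{jl}=\operatorname{sgn}Z_{jl},\qquad|Z_{jl}|/\tilde O(1)\le|h_{jl}|=O(1/\log n).\tag{6}
$$
Call a tame neuron *good* if $|h_{jl}|\ge3\omega_1$ for all $l$. Let $I$ index the Memory examples in the sample.

**Lemma B.2 (A good event).** *With probability at least $1-1/n$, the following hold.*

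*(a) For every class $F$, uniformly over $a\in\{\pm1\}$ and $\mathbf v\in\mathbb R^d$,*
$$
\frac1{pn}\sum_{i\in F}\big(\rho+ay_F\psi'(\lambda\mathbf v\cdot\mathbf z_i)\big)\mathbf z_i=\rho\bar{\mathbf z}_F+\frac{p_F}p\,ay_F\,\mathbb E_F[\psi'(\lambda\mathbf v\cdot\mathbf z)\mathbf z]+\text{error}.
$$
*The error is $\tilde O(\varepsilon)$ in small coordinates and $\tilde O(\nu\varepsilon)$ in large coordinates.*

*(b) The addresses $(\xi_i)_{i\in I}$ are distinct, and*
$$
|I|=2pn/\nu^2+\tilde O(\sqrt n/\nu),\qquad \max_{\mathbf b}\Big|\sum_{i\in I}y_iP(S(\mathbf b,\xi_i))\Big|=\tilde O(\sqrt n/\nu).
$$

*(c) We have $\langle(1+\|\mathbf w^j\|)\mathbf 1\{j\text{ is not tame}\}\rangle\le n^{-10}$. The fraction of neurons that are not good is $\tilde O(\omega_1)$.*

*(d) Fix, given the sample, at most $n^{20}$ averages $\langle H(a_j,\mathbf w^j)\rangle$ with $\tilde O(1)$-subgaussian summands. Each is within $\tilde O(1/n)$ of its expectation over the initialization.*

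*Proof.* For (a), Chernoff's bound shows that class $F$ has $np_F+\tilde O(\sqrt{np_F})$ examples. Given this count, they are i.i.d. from $F$.

The function $\psi'$ has bounded variation. So, in a coordinate $\mathbf e$, the summand is a signed mixture of indicators of intersections of at most two halfspaces, with total mass $O(\max_F|\mathbf z\cdot\mathbf e|)$. These sets have VC dimension $O(d)$. The VC inequality bounds the error by $\tilde O(\varepsilon\sqrt{p_F}\max_F|\mathbf z\cdot\mathbf e|)$. For Memory classes, $\sqrt{p_F}\le1/\nu$ cancels the factor $\nu$ in $\mathbf z$.

Part (b) follows from $2^k\ge n^4$, the Chernoff and Hoeffding bounds, and a union bound over $2^D=\mathrm{poly}(n)$ vectors.

The first claim of (c) follows from the Gaussian tail and Markov's inequality. The second follows from (6), the bounded density of $Z_{jl}$, and Hoeffding's inequality.

Part (d) follows from $m\ge n^2$ and a union bound. Each part fails with probability $O(n^{-2})$. ∎

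We work on this event from now on. Every average to which we apply (d) is indexed by at most a class, a time, some signs, one address, and one training example. There are fewer than $n^{20}$ of these. As a first application, $\sum_ja_j=0$ gives $f(\mathbf w_0;\mathbf x_i)=\tilde O(1/n)$, so $g_i(0)=\frac12+\tilde O(1/n)$.

For $t\le T+1$, (2) gives $\|\mathbf v_j(t)\|\le\|\mathbf w^j\|+\tilde O(\nu)$. By (c), neurons that are not tame contribute $O(n^{-8})$ to every average below. We do not mention them again.

### B.4 GD Follows the Schedule

Let $X_j:=\mathbf v_j(T)\cdot\mathbf e_1$ and $Y_j:=a_j\mathbf 1\{b_{jD}=1\}X_j/\omega_3$.

**Lemma B.3 (The trajectory).** *Steps $1,\dots,T$ are on schedule. For a good neuron and $1\le t\le T$, the small part of $\mathbf v_j(t)$ is*
$$
\bar{\mathbf v}_t+\sum_{t'<t}\sum_lb_{jl}\mathbf r_{t',l}+\tilde O(\varepsilon).\tag{7}
$$
*In particular, $X_j=\tilde O(\varepsilon)$ and $Y_j=o(1)$. The small part of $\mathbf v_j(T+1)$ is*
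$$
\bar{\mathbf v}_{T+1}+\sum_{t'<T}\sum_lb_{jl}\mathbf r_{t',l}-a_j\sum_lb_{jl}\mathbf r_{T-1,l}+Y_j\mathbf e_1+\pi_j\mathbf o_T+\tilde O(\omega_3),\tag{8}
$$
*where $|\pi_j|\le1+o(1)$. At time $T+1$, every example outside Memory has $q_{T+1}\ge\alpha/2$.*

*Proof.* We use induction on $t\in\{1,\dots,T+1\}$. Suppose steps $1,\dots,t-1$ are on schedule.

**Step 1. A formula for all tame neurons.** In (2), replace $g_i(0)$ by $1/2$ and the later weights by their scheduled values. This costs $\tilde O(\nu/n)\le\varepsilon$. Also, $\mathbf v_j(0)=\tilde O(\varepsilon)$. Now apply Lemma B.2(a), and call the two main terms on its right side *linear* and *nonlinear*.

- The two labels of a Clock or Memory family have the same law of $\mathbf z$ and always receive the same weight. Their nonlinear terms cancel.
- At step $0$, the two labels of a Read, Flip, or Gain family can be coupled so that their vectors differ by $O(\omega_3)$. Here $\psi'$ is Lipschitz, $\psi'(0)=0$, and $\|\lambda\mathbf v_j(0)\|=\tilde O(1/\nu)$. So their nonlinear terms cancel up to $\tilde O(\omega_3/\nu)\le\varepsilon$.
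- By (4) and $\sum_{t'=0}^T\mathbf d_{t'}=\boldsymbol\beta-2\mathbf c_1$, the linear terms of all classes other than Seed sum to $\bar{\mathbf v}_t+\rho\nu(\boldsymbol\beta-2\mathbf c_t)$.
- The Seed classes act only at step $0$. They contribute $\nu(\sum_{t',l}h_{jl}\mathbf s_{t',l}+H_j\mathbf s_*)$. Here $H_j\ge D\alpha/(2\delta)$, because $\rho+\psi'=\phi'/\delta$.

Therefore
$$
\begin{aligned}
\mathbf v_j(t)={}&\bar{\mathbf v}_t+\rho\nu(\boldsymbol\beta-2\mathbf c_t)+\nu\Big(\sum_{t',l}h_{jl}\mathbf s_{t',l}+H_j\mathbf s_*\Big)\\
&+\sum_{t'=1}^{t-1}\sum_Fa_jy_F\,\mathbb E_F\big[\psi'(\lambda\mathbf v_j(t')\cdot\mathbf z)\mathbf z\big]+\text{error}.
\end{aligned}\tag{9}
$$
The inner sum is over the Read, Flip, and Gain classes scheduled at $t'$. The error has the size given in Lemma B.2(a). That lemma is uniform in $\mathbf v$, so the errors of different steps simply add.

In particular, the small coordinates of every tame neuron are $\tilde O(1)$.

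**Step 2. Read examples at their own step.** Let $t\le T-1$. The earlier Read terms in (9) do not involve $\mathbf s_{t,l}$, $\mathbf r_{t,l}$, or $\mathbf o_t$. They change the $\mathbf e_0$ coordinate by $\tilde O(\omega_1)$. So on Read$_{t,l}$, every tame neuron satisfies
$$
\mathbf v_j(t)\cdot\mathbf z=\chi h_{jl}-y\omega_1+\tilde O(\varepsilon).
$$
The averages $\langle h_{jl}\rangle$ and $\langle a_j|\chi h_{jl}-y\omega_1|\rangle$ have expectation zero. By (3) and Lemma B.2(d), $q_t=-y\mu\omega_1+\tilde O(\varepsilon)$. This is the sign required by the schedule.

For a good neuron, $\mathbf v_j(t)\cdot\mathbf z$ has sign $\chi\operatorname{sgn}h_{jl}$ and size at least $\omega_1$. The corresponding term of (9) is thus $b_{jl}(\mathbf s_{t,l}/\nu+\mathbf r_{t,l})+O(n^{-10})$. Applying this to the steps before $t$ proves (7) for $t\le T$.

**Step 3. The other scheduled families.** We use (7) for good neurons. The remaining neurons change $q_t$ by $\tilde O(\omega_1)$, or by $\tilde O(\nu\omega_1)$ on Memory. For every function $H$, the average $\langle a_jH(\mathbf b_j)\rangle$ has expectation zero. Thus (3) and Lemma B.2(d) give the following.

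| Family and time | $\mathbf v_j(t)\cdot\mathbf z$ for good $j$ | $q_t$ |
|---|---|---|
| Memory, $2\le t\le T-1$ | $\nu(\mathbf b_j\cdot\zeta_t-\frac12+o(1))$ | $\nu(-\mu/2+o(1))$ |
| Flip$_l$, $t=T$ | $\chi b_{jl}+y\omega_2+\tilde O(\varepsilon)$ | $y\mu\omega_2+\tilde O(\omega_1)$ |
| Gain, $t=T$ | $\omega_3(U-2y+2b_{jD})+\tilde O(\varepsilon)$ | $\mu\omega_3(U-2y)+\tilde O(\omega_1)$ |

In each row, $q_t$ is negative exactly for the scheduled labels, and $|q_t|\ge\omega_1$.

**Step 4. The last update.** Let $t=T+1$, and let $j$ be good. By the table, Flip$_l$ contributes $-a_jb_{jl}\mathbf r_{T-1,l}+O(n^{-10})$ to (9).

On Gain with $y=1$, we have exactly $\mathbf v_j(T)\cdot\mathbf z=\chi X_j+\omega U+u_j$. Here $\omega=\omega_3(1+\tilde O(\varepsilon))$ and $u_j=2\omega_3(b_{jD}-1)+\tilde O(\varepsilon)$, and neither depends on $\chi$ or $U$.

If $b_{jD}=-1$, then $\psi'$ is saturated at $-1$, so $\mathbb E[\chi\psi']=O(n^{-10})$. If $b_{jD}=1$, we use that $\psi$ is even. For $|x|\le\omega/2$,
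$$
\mathbb E_U\,\psi'\big(\lambda(x+\omega U)\big)=\frac{\psi(\lambda(\omega+x))-\psi(\lambda(\omega-x))}{2\lambda\omega}=\frac x\omega+O(n^{-10}).
$$
Taking $x=\chi X_j+u_j$ gives $\mathbb E[\chi\psi']=X_j/\omega+O(n^{-10})$ and $\mathbb E[\psi']=o(1)$.

In both cases, Gain contributes $Y_j\mathbf e_1+\pi_j\mathbf o_T+\tilde O(\omega_3)$ with $|\pi_j|\le1+o(1)$. This proves (8).

**Step 5. All remaining examples.** The number $\mathbf d_{t'}\cdot(\boldsymbol\beta-2\mathbf c_t)$ equals $-1$ if $t'=t$, and is at least $1$ otherwise. By (9), every tame neuron therefore has $\mathbf v_j(t)\cdot\mathbf z\le-1$ on Clock$_t$, and $\mathbf v_j(t)\cdot\mathbf z\ge1$ on the other Clock families.

On Seed examples, (6) and (9) give $\mathbf v_j(t)\cdot\mathbf z\ge\nu^2(D\alpha/(2\delta)-O(1))\ge1$.

The cases left are:

- Read$_{t',l}$ with $t'\ne t$;
- Flip and Gain with $t\ne T$;
- Memory with $t\in\{1,T\}$, where $\zeta_t=0$.

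For a good neuron, (7)–(9) show that the relevant switch contributes at least $4-o(1)$ to $\mathbf v_j(t)\cdot\mathbf z$. All other coordinates together contribute at most $2+o(1)$ in absolute value. For Memory, both numbers are multiplied by $\nu$. So $\mathbf v_j(t)\cdot\mathbf z\ge1$.

Since $\mu-\delta\ge\alpha$, (3) gives $q_t\le-\alpha/2$ on Clock$_t$, and $q_t\ge\alpha/2$ in every other case of this step. Together with Steps 2 and 3, this shows that step $t$ is on schedule when $t\le T$. For $t=T+1$, it proves the last claim. ∎

### B.5 The Network Recognizes the Sample

**Lemma B.4 (Final margins on Memory).** *For every Memory example, with address $\xi$ and label $y$,*
$$
\frac{q_{T+1}(\mathbf z,y)}\nu=\Gamma\Big(\sum_{i\in I}yy_i\mathbf 1\{\xi=\xi_i\}-\frac12+o(1)\Big),
$$
*uniformly in $(\xi,y)$.*

*Proof.* **Step 1. Linearization.** Let $S_j:=S(\mathbf b_j,\xi)$. We have $\zeta_1=\zeta_T=0$ and $\mathbf b_j\cdot\zeta_{T-1}=S_j$. So for good neurons, (8) gives
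$$
\mathbf v_j(T+1)\cdot\mathbf z/\nu=a_jS_j+\theta_{T+1}+Y_j+\tilde O(\omega_3).
$$
The terms after $a_jS_j$ are $o(1)$, while $|S_j|\ge1$. We can therefore use $|a_jS_j+x|=|S_j|+a_jx\operatorname{sgn}S_j$ in (3). The averages $\langle a_jS_j\rangle$, $\langle a_j|S_j|\rangle$, and $\langle\operatorname{sgn}S_j\rangle$ are $\tilde O(1/n)$. Hence
$$
\frac{q_{T+1}}\nu=-\frac\Gamma2+\frac1{\omega_3}\big\langle\mathbf 1\{j\text{ good}\}\,W_jX_j\big\rangle+\tilde O(\omega_3),\qquad W_j:=a_j\mathbf 1\{b_{jD}=1\}(\mu+y\delta\operatorname{sgn}S_j).\tag{10}
$$

**Step 2. A precise formula for the accumulator.** The estimate (7) is too coarse to divide by $\omega_3$, so we return to (2).

By (5), the only examples scheduled at steps $1,\dots,T-1$ that involve $\mathbf e_1$ are Memory examples. For a good neuron, their gates $\psi'$ are saturated at $\operatorname{sgn}(\mathbf b_j\cdot\zeta_t)$. Lemma B.1 then gives $X_j=X_j'+X_j''+O(n^{-9})$, where
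$$
X_j':=\frac{\sigma a_j}\lambda\,\mathbf w^j\cdot\mathbf e_1+\frac1{pn}\sum_{i=1}^ng_i(0)\big(\rho+y_i\psi'(\sigma\mathbf w^j\cdot\mathbf z_i)\big)\,\mathbf z_i\cdot\mathbf e_1+\frac{\nu\rho(N+1)|I|}{pn},
$$
$$
X_j'':=\frac{a_j\nu}{pn}\sum_{i\in I}y_iP\big(S(\mathbf b_j,\xi_i)\big).
$$

These expressions are defined for every neuron. The first two terms of $X_j'$ equal $\mathbf v_j(1)\cdot\mathbf e_1$. By (9) and Lemma B.2(b), both $X_j'$ and $X_j''$ are $\tilde O(\varepsilon)$ for every tame neuron. We may thus replace the average in (10) by $\langle W_j(X_j'+X_j'')\rangle$. This changes the right side of (10) by $\tilde O(\omega_1)$.

**Step 3. The noise cancels.** The term $X_j'$ is a linear combination of the functions
$$
1,\qquad a_j\mathbf w^j\cdot\mathbf e_1,\qquad\psi'(\sigma\mathbf w^j\cdot\mathbf z_i)\quad\text{for }i\text{ with }\mathbf z_i\cdot\mathbf e_1\ne0.
$$
The coefficients do not depend on $j$, and their absolute values sum to $\tilde O(1)$.

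The examples in this list belong to Clock$_0$, Gain, or Memory. None of them involves a seed coordinate, so each listed function is independent of $\mathbf b_j$. Multiply any one of them by $W_j$ and average over $j$. The expectation is zero, because $\sum_ja_j=0$ and $\mathbb E\,\mathbf w^j\cdot\mathbf e_1=0$.

Applying Lemma B.2(d) to each function separately gives
$$
\langle W_jX_j'\rangle/\omega_3=\tilde O\big(1/(n\omega_3)\big)=\tilde O(\varepsilon).
$$

**Step 4. The signal survives.** In $W_jX_j''$, the two factors $a_j$ multiply to one. The bit $b_{jD}$ is independent of the other bits, and $2^{-k/2}\le n^{-2}$. So Lemmas B.1 and B.2(d) give
$$
\frac{\langle W_jX_j''\rangle}{\omega_3}=\frac\nu{pn\omega_3}\sum_{i\in I}y_i\Big(\frac{y\delta}N\mathbf 1\{\xi=\xi_i\}+\tilde O(1/n)\Big)=\Gamma\sum_{i\in I}yy_i\mathbf 1\{\xi=\xi_i\}+\tilde O(\varepsilon).
$$
The last equality uses $|I|=O(pn/\nu^2)$. Substitute into (10) and recall that $\tilde O(\omega_3)=o(\Gamma)$. ∎

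### B.6 Proof of Theorem 3.2

Choose $C$ so large that $T+1\le C\log n$, and that each of the following polylogarithmic quantities is $o(\Lambda)$: the inverse margin, $1/(\sigma^2\delta p)$, $\nu^2/p$, $\Gamma\sqrt n$, and $\log^2n$. Then $\lambda\ge\eta/\Lambda=M\sqrt n\ge\sqrt n$, as assumed. Since $M\ge\Lambda$, we also have
$$
\eta=\Lambda\sqrt n\,M\le nM\le e^{M/2}.\tag{11}
$$

The sampled addresses are distinct. By Lemmas B.3 and B.4, every training example satisfies
$$
y_if(\mathbf w_{T+1};\mathbf x_i)\ge\lambda\min\{\alpha/2,\ \nu\Gamma/3\}\ge2M.
$$
Every Memory example with an unsampled address satisfies $yf(\mathbf w_{T+1};\mathbf x)\le-\lambda\nu\Gamma/3\le-2M$. These examples have probability at least
$$
(2p/\nu^2)(1-n2^{-k})\ge1/\Lambda.
$$

While all training margins are at least $M$, (1) and (11) show that each neuron moves by at most $\eta e^{-M}\le e^{-M/2}$ per step. By induction, between times $T+1$ and $e^{M/2}$, each neuron moves by at most one in total. Hence so does each output. Throughout this window, the training margins are at least $M$, and the unsampled Memory margins are at most $-M$. This proves the first two claims.

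For the third claim, $I$ is nonempty by Lemma B.2(b). So some training margin is at most $\lambda\nu\Gamma+1$. By (8), every good neuron has
$$
\|\mathbf w_t^{(j)}\|\ge\lambda/(2\sigma)-1\ge\lambda\nu/3.
$$
Therefore $\bar\gamma(\mathbf w_t)=O(\Gamma)\le\Lambda/\sqrt n$. ∎

## C Additional Proofs

### C.1 Proof of Corollary 4.1

We use the stable phase theorem of Cai et al. (2024): under Assumption 2, if $L(\mathbf w_s)\le1/(\eta(2+\tilde\beta))$, then $L(\mathbf w_t)$ is non-increasing for $t\ge s$.

Here $B=n^{c+o(1)}$. By Lemma A.1, some $s<t$ has $G_s\le B/(\eta t)=n^{-2+o(1)}<1/(2n)$. All training margins at time $s$ are then positive, so $L(\mathbf w_s)\le2G_s$. The stable phase theorem gives $L(\mathbf w_t)\le n^{-2+o(1)}$. The first two claims now follow from Theorem 2.1.

If $c>1/2$, then $\eta\ge\Lambda^2\sqrt n$ and $n^2\le e^{M/2}$ for large $n$. The third claim follows from Theorem 3.2. ∎

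### C.2 Proof of Corollary 4.2

We have $\eta\ge c_\phi C_\phi n\ge\Lambda^2\sqrt n$. Also, by (11),
$$
C\log n\le t=\Lambda^3\sqrt n\,M/c_\phi\le nM\le e^{M/2}.
$$
Theorem 3.2 therefore applies at time $t$, and $M/\Lambda=c_\phi t/(\Lambda^4\sqrt n)$. ∎
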